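\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sa}{\mathsf{a}}

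\title{Randomly initialized autoencoders:\\ basins of attraction and a zero--one law for min--max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Questions about the fixed points of an autoencoder quantify over its inputs, often more than once. A trapping region, for instance, is given by a center such that every nearby input is mapped close to it. We prove that such questions have deterministic answers at infinite width. For Gaussian weights, any depth, proportional widths and any bounded Lipschitz activation, every quantity obtained from the empirical statistics of finitely many trajectories by alternating maxima and minima over the inputs converges almost surely.

This is a case of a general law of nonlinear random matrix theory. The value of every finite mean-field game played with vectors against a Gaussian matrix converges and obeys a large deviation principle. No convexity is assumed. The limit is the value of a dimension-free game in which the players take turns planting undetectable finite-rank structures.

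The main tool is a transfer principle: if a random matrix has relative entropy $O(N)$ with respect to the Gaussian law, and finite-rank models explain none of it, then no game distinguishes it from a Gaussian matrix. As a by-product, the global edge-of-chaos of ReLU autoencoders exists at every depth.
\end{abstract}

\section{Introduction}

\subsection{Min--max questions about autoencoders: what and why?}

An autoencoder (AE) with $L$ layers is a map from $\R^N$ to itself of the form
\begin{equation}\label{AE}
{\bf X}=\Phi^{(L)}\circ\dots\circ\Phi^{(1)},\qquad \Phi^{(k)}(s)=\lambda(W^{(k)}s+b^{(k)}).
\end{equation}
Here $W^{(k)}$ has size $n_{k+1}\times n_k$, $n_1=n_{L+1}=N$, and the activation $\lambda$ acts on each coordinate. The fixed points are the inputs that the AE reproduces exactly. The basins of attraction are the classes of inputs that it treats as versions of one object.

Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS} ask how these objects depend on a random initialization. The classical edge-of-chaos (EoC) theory \cite{Poole} follows one or two inputs chosen in advance. Since basins involve all inputs at once, \cite{BSSSS} introduces a \emph{global} EoC through the infinite-width limit of $\sup_{\|s\|=1}\|{\bf X}(s)\|$, and bounds it by a Gaussian comparison. The existence of that limit is not proved there.

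One supremum suffices when a known point attracts everything. In general the attractor has to be found, and a second quantifier appears. Put $\|v\|_N=\|v\|/\sqrt N$ and let the inputs range over $[-1,1]^N$. Some ball of radius $\rho$ is mapped into itself exactly when
\begin{equation}\label{trap}
\mathcal R_N(\rho)=\min_{s}\ \max_{\|s'-s\|_N\le\rho}\|{\bf X}(s')-s\|_N
\end{equation}
is at most $\rho$. Asking whether every input is sent into such a ball takes three quantifiers.

With one quantifier, these are ground-state problems for spin glasses. For convex models the limit exists by the argument of Guerra and Toninelli \cite{GT}. Non-convex Gaussian spin glasses \cite{CIM,CHI} and one-layer perceptrons \cite{OAI,Xie} were solved recently. Backhausz and Szegedy \cite{BS} asked whether all one-quantifier problems converge for a matrix with independent entries, and proved convergence along subsequences. With alternating quantifiers, Gordon's inequality is sharp for convex--concave problems \cite{Gordon,TOH}. For general non-convex games we know only of replica calculations \cite{Varga,IH}.

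Alternation brings a new difficulty. One-quantifier results say which statistics are attained by some pair $(s,s')$. They do not say whether some $s$ admits no bad reply $s'$. The first player chooses among exponentially many inputs with the same statistics, and so can hand the opponent an exponentially rare landscape. To resolve this we describe, as far as games can see, all matrix laws with relative entropy $O(N)$ with respect to the Gaussian law.

\subsection{Notation and main results}

In \eqref{AE}, the entries of $W^{(k)}$ are $N(0,\sigma^2/n_k)$ and those of $b^{(k)}$ are $N(0,\tilde\sigma^2)$, all independent. The depth is fixed and $n_k/N\to c_k\in(0,\infty)$. We write $\emp(v_1,\dots,v_k)$ for the empirical distribution of the rows of the matrix with columns $v_1,\dots,v_k$. The symbol $\mathsf Q_j$ denotes either $\max$ or $\min$ over the $j$-th vector variable, which ranges over $[-1,1]^N$.

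\begin{theorem}\label{thm:AE}
Let $\lambda:\R\to[-1,1]$ be Lipschitz. Fix $m,T\ge1$ and a weakly continuous function $F$ on the probability measures on $[-1,1]^{m(T+1)}$. For every choice of $\mathsf Q_1,\dots,\mathsf Q_m$, the random variable
\[
\mathsf Q_1\cdots\mathsf Q_m\ F\Bigl(\emp\bigl({\bf X}^{j}(s_a):\ 1\le a\le m,\ 0\le j\le T\bigr)\Bigr)
\]
converges almost surely to a constant as $N\to\infty$. Here ${\bf X}^j$ is the $j$-th iterate of ${\bf X}$.
\end{theorem}

The theorem holds for every $\sigma$, so it covers both the ordered and the chaotic phase. Since ${\bf X}$ has a bounded Lipschitz constant, the constraint in \eqref{trap} can be replaced by a penalty. This gives the following zero--one law.

\begin{corollary}
For $\lambda$ as above, $\mathcal R_N(\rho)$ converges almost surely to a constant $\mathcal R(\rho)$. If $\mathcal R(\rho)<\rho$, then for all large $N$ some ball of radius $\rho$ in the cube is mapped into itself, and so contains a fixed point. If $\mathcal R(\rho)>\rho$, then for all large $N$ there is no such ball.
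\end{corollary}

For the supremum considered in \cite{BSSSS} we can also treat unbounded activations.

\begin{corollary}\label{cor:relu}
Let $\lambda(x)=\max(x,\alpha x)$ with $0\le\alpha<1$, and let $\tilde\sigma=0$. Put $\Omega_0=\R_+^N$ and $\Omega_\alpha=\R^N$ for $\alpha>0$. There is $\sigma_L\in(0,\infty)$ such that almost surely
\[
\sup\{\|{\bf X}(s)\|:\ s\in\Omega_\alpha,\ \|s\|=1\}\longrightarrow(\sigma/\sigma_L)^L .
\]
Thus the global EoC exists at every depth.
\end{corollary}

These results follow from a theorem about one matrix. Let $Z$ be an $N\times N$ GOE matrix. Its law $\gamma$ has density proportional to $e^{-N\|Z\|_F^2/4}$. The size $N$ may run through any sequence tending to infinity. For matrices, $\|\cdot\|$ is the operator norm, and $P^\perp=I-P$.

A \emph{coloring} is a partition of the sites $1,\dots,N$ into $D$ numbered classes whose proportions have positive limits. We identify it with the $N\times D$ matrix $U$ of class indicators, normalized by $U^TU=NI$. A \emph{block matrix} is a matrix $[\sM]_U=U\sM U^T/N$, where the $D\times D$ matrix $\sM$ converges as $N\to\infty$.

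Fix a coloring, with vector of colors $\kappa$. A \emph{game} is the function
\begin{equation}\label{game}
W\longmapsto\mathsf Q_1\cdots\mathsf Q_m\ F\bigl(\emp(\kappa,x_1,\dots,x_m,Wx_1,\dots,Wx_m)\bigr).
\end{equation}
We assume that $|F|\le1$ and that $F$ is $\frac1m$-Lipschitz for the Wasserstein distance $W_1$ built on the $\ell^1$ norm.

A \emph{position with $r$ moves left} is a function $\Gamma(G)$ obtained from \eqref{game} as follows. Refine the coloring to a coloring $U$, and freeze $x_1,\dots,x_{m-r}$ to fixed functions of the color. Then substitute $W=M+AGA^T$, where $M=M^T$ and $A-I$ are block matrices and $\|A\|\le1$. The game itself is a position. Every position is $1$-Lipschitz in the operator norm.

A \emph{planted model} $\pi$ over $U$ consists of class sizes for a refinement $X$ of $U$, a symmetric matrix $\sM$, an orthogonal projection $\sP$, and a function $y$ of the new color with values in $[-1,1]$. With $P=[\sP]_X$ and $0\le t<1$, put
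\begin{equation}\label{planted}
\cW_t(X,G)=\sqrt{1-t}\,[\sM]_X+P^\perp GP^\perp+\sqrt t\,(G-P^\perp GP^\perp).
\end{equation}
Thus $\cW_0$ prescribes the action of the matrix on finitely many vectors, and $t$ is a noise level. Let $\gamma_{\pi,t}$ be the law of $\cW_t(X,Z)$ for a uniformly random $X$. Its detectability is measured by
\begin{equation}\label{Kt}
K_t(\pi)=\lim_{N\to\infty}\tfrac1N\KL(\gamma_{\pi,t}\,\|\,\gamma),\qquad 0<t<1.
\end{equation}
Given a position $\Gamma$, let $\Gamma_\pi$ be the position obtained by freezing the next vector to $y$ and substituting $\cW_0(X,G)$ for $G$.

\begin{proposition}\label{pro:K}
The limit \eqref{Kt} exists, and depends only on $t$ and the limiting parameters of $\pi$.
\end{proposition}

\begin{theorem}\label{thm:main}
For every position $\Gamma$, the variable $\Gamma(Z)$ converges almost surely to a constant $v(\Gamma)$ and satisfies a large deviation principle with speed $N$. If the next move is a maximum, then
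\begin{equation}\label{recursion}
v(\Gamma)=\lim_{t\to0}\ \sup\{v(\Gamma_\pi):\ K_t(\pi)\le t\}.
\end{equation}
If it is a minimum, the same holds with $\inf$.
\end{theorem}

When no moves are left, the law of large numbers identifies $v(\Gamma)$ with the value of $F$ at a finite Gaussian mixture. So \eqref{recursion} describes the limit as a game with finite-dimensional moves. The almost sure convergence extends to all $W_1$-continuous $F$, because for $\|Z\|\le3$ the empirical measures lie in a compact set.

\begin{remark}
We obtain neither closed forms nor rates. Theorem~\ref{thm:AE} concerns distances of order $\sqrt N$ and finitely many iterations. It covers clipped ReLU, but we do not treat alternating quantifiers for unbounded ReLU.
\end{remark}

Our induction is modeled on the back-and-forth proof of the zero--one law of Shelah and Spencer \cite{SS}. Undetectable, or quiet, planting comes from \cite{ACO,KZ}. We also use Szemer\'edi's increment argument \cite{Sze}, Chatterjee's way of propagating chaos between noise levels \cite{Cha}, and F\"ollmer's drift, which Eldan \cite{Eldan} used to decompose measures of low complexity. Proposition~\ref{pro:K} is proved by the cavity method \cite{ASS} in its Bayesian form \cite{LM,Bar}.

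Section 2 proves Theorem~\ref{thm:main}, and Section 3 proves Proposition~\ref{pro:K}. Appendices A and B deduce the statements about AEs. Appendix C proves a lemma used in Section 2.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Auxiliary tools}

In this section and in Appendix C, $\lim$ denotes the limit in $N$ along a fixed free ultrafilter. We \emph{define} $v(\Gamma)=\lim\E\Gamma(Z)$, and show at the end that the ultrafilter plays no role. Gaussian concentration gives
\begin{equation}\label{conc}
\mathbb P\{|\Gamma(Z)-\E\Gamma(Z)|>\eps\}\le2e^{-N\eps^2/4}.
\end{equation}
Let $G$ be a random symmetric matrix with law $\nu$. We use the following facts, which also hold on any linear space of symmetric matrices.
\begin{itemize}
\item \emph{Talagrand's inequality} \cite{Tal}. There is a coupling with $\E\|G-Z\|_F^2\le\frac4N\KL(\nu\|\gamma)$.
\item \emph{F\"ollmer's representation} \cite{Leh}. On a suitable filtered space, $G=Z_1+\int_0^1u_\tau d\tau$. Here $(Z_\tau)$ is a Brownian motion with $Z_1\sim\gamma$, the drift $u$ is adapted, and $\E\int_0^1\|u_\tau\|_F^2d\tau=\frac4N\KL(\nu\|\gamma)$.
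\item \emph{The log-Harnack inequality} (cf.\ \cite{Wang}). The laws of $\sqrt{1-t}\,W+\sqrt t\,Z$ for two fixed matrices $W,W'$ have relative entropy at most $\frac N{4t}\|W-W'\|_F^2$. Hence the operator $T_tf(W)=\E f(\sqrt{1-t}\,W+\sqrt t\,Z)$ satisfies
\begin{equation}\label{harnack}
T_t\log f(W')\le\log T_tf(W)+\tfrac N{4t}\|W-W'\|_F^2 .
\end{equation}
\end{itemize}
We write $\cL_{\pi,t}=d\gamma_{\pi,t}/d\gamma$. Note that $T_{t'}\cL_{\pi,t}=\cL_{\pi,t_1}$, where $1-t_1=(1-t)(1-t')$.

\subsection{Outline of the proof}

\begin{itemize}
\item \textbf{Step 1:} Define the visible entropy of a random matrix, and state the transfer principle.
\item \textbf{Step 2:} Show that a matrix with little visible entropy contains as many copies of each planted structure as $Z$ does.
\item \textbf{Step 3:} Show that every move can be imitated by a planted model.
\item \textbf{Step 4:} Show that every quiet planted model can be played as a move that keeps the visible entropy small.
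\item \textbf{Step 5:} Deduce convergence and large deviations.
\end{itemize}

\subsection{Step 1: Visible entropy}

A \emph{system} is a sequence of pairs $(\omega,G)$, where $G$ is a random symmetric $N\times N$ matrix and $\omega$ is side information, such that $\lim\E\|G\|^4<\infty$ and
\[
\cE(G|\omega):=\lim\tfrac1N\E\,\KL\bigl(\mathrm{Law}(G|\omega)\,\|\,\gamma\bigr)<\infty .
\]
Let $\cM_d$ be the set of laws of matrices $B+P^\perp ZP^\perp$, where $(P,B)$ is random and independent of $Z$, $P$ is an orthogonal projection of rank at most $d$, and $P^\perp BP^\perp=0$. We identify absolutely continuous laws with their densities with respect to $\gamma$. The set $\cM_d$ is convex, and is preserved by $T_t$ and by orthogonal conjugation. The \emph{visible entropy} is
\[
g(G|\omega)=\sup_d\ \lim\ \tfrac1N\sup_{\cL}\E\log\cL_\omega(G),
\]
where $\cL_\omega\in\cM_d$ depends measurably on $\omega$. Allowing all densities would give $\cE$, so $0\le g\le\cE$.

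\begin{theorem}[Transfer principle]\label{thm:transfer}
For every $r$ there is a constant $C_r$ such that every position $\Gamma$ with $r$ moves left and every system satisfy
\[
\lim\E|\Gamma(G)-v(\Gamma)|\le C_r\,g(G|\omega)^{2^{-r-1}} .
\]
\end{theorem}

Here and below the coloring may depend on $\omega$, with fixed class sizes. Indeed, conjugation by an $\omega$-measurable orthogonal matrix does not change $g$.

\begin{lemma}\label{lem:g}
Let $(\omega,G)$ be a system and $g=g(G|\omega)$.
\begin{enumerate}
\item[(a)] $\lim\E\|G\|\le2g+7$.
\item[(b)] Suppose a randomized procedure knows $\omega$ and sees $G$ only through a bounded number of adaptively chosen products $Gv$. Given $\omega$, compare its transcript with the transcript it would produce on $Z$. The mean relative entropy is at most $(g+o(1))N$.
\item[(c)] Let $Y=\sqrt{1-t}\,G^\circ+\sqrt t\,Z'$, where $Z'\sim\gamma$ is independent of $(\omega,G,G^\circ)$. Then $g(Y|\omega)\le g+\frac1{4t}\lim\E\|G^\circ-G\|_F^2$. The same holds for $\cE$.
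\item[(d)] Let $J$ be any random set of $\lfloor\theta N\rfloor$ sites, and let $O$ be a conditionally independent Haar rotation of $\R^J$. Then $g(OGO^T|\omega)\le g+\theta\log(e/\theta)$.
\item[(e)] Given $\omega$, let $\xi$ be independent of $Z$, and let $P_\xi$ be a projection of rank at most $d$. Let $\cW(\xi,Z)=Z+R$, where $R$ is a function of $(\xi,ZP_\xi)$ and $P_\xi^\perp RP_\xi^\perp=0$. Suppose that $\cW$ has density $\cL_\omega$ and that $a=\lim\frac1N\E\log\cL_\omega(G)>-\infty$. Sample $(\xi,G')$ from the law of $(\xi,Z)$ conditioned on $\cW=G$. Then
\[
G=\cW(\xi,G'),\qquad g(G'|\omega,\xi)\le g-a,\qquad \cE(G'|\omega,\xi)\le\cE(G|\omega)-a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Average the densities $\exp(\pm Nv^TGv-N)\in\cM_1$ over both signs and over a $\frac14$-net of the sphere with at most $9^N$ points. This gives $g\ge\frac12\lim\E\|G\|-1-\log9$.

(b) Let $f$ be the likelihood ratio of the transcript. Sample a transcript from its true law, and take the unexplored compression of the matrix to be GOE. The resulting law lies in some $\cM_d$ and has density $\E[f\,|\,\omega,G]$. Now apply Jensen's inequality.

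(c) Apply \eqref{harnack} with $f=\cL_\omega$.

(d) The densities $\cL_J(W)=\E_O\cL(OWO^T)$ lie in $\cM_d$, and so does their average $\bar\cL$ over all sets $J$. Moreover,
\[
\E\log\cL(OGO^T)\le\E\log\cL_J(G)\le\E\log\bar\cL(G)+\log\tbinom N{\lfloor\theta N\rfloor}.
\]

(e) Tilt the law of $Z$ given $\xi$ by a density $\cL'_\xi\in\cM_{d'}$. The new law of $\cW$ lies in $\cM_{d+d'}$: use the projection onto the sum of the two exceptional subspaces. Its density is $\cL''=\cL\cdot\E[\cL'_\xi(Z)\,|\,\cW]$. By Jensen's inequality,
\[
\E\log\cL''(G)\ge\E\log\cL(G)+\E\log\cL'_\xi(G').
\]
This proves the bound on $g$. Taking arbitrary densities $\cL'_\xi$ proves the bound on $\cE$.
\end{proof}

Part (e) applies to any law in $\cM_d$, with $\xi=(P,B)$. It also applies to \eqref{planted}, with $\xi=X$ and $P_\xi=XX^T/N$.

\subsection{Step 2: A lower bound for likelihoods}

Fix $\cL=\cL_{\pi,t_1}$, and let $U$ refine the coloring over which $\pi$ is defined. Let $M$ be a symmetric block matrix and $P$ a block projection for $U$. Fix $t\in(0,1)$ and put
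\[
\mathcal B(G)=\sqrt{1-t}\,(M+P^\perp GP^\perp)+\sqrt t\,Z',
\]
where $Z'\sim\gamma$ is independent of everything else.

\begin{proposition}\label{pro:dom}
For every system and every $\delta>0$ there is a matrix $G^\circ$ with $\lim\E\|G^\circ\|^4<\infty$ such that
\[
\lim\E\|G^\circ-G\|_F^2\le4g(G|\omega),\qquad
\lim\tfrac1N\bigl[\E\log\cL(\mathcal B(G^\circ))-\E\log\cL(\mathcal B(Z))\bigr]\ge-\delta .
\]
\end{proposition}

We first set up the proof. By \eqref{planted}, $\cL(W)$ is the average over colorings $X$ of $e^{\cH(X,W)}$, where
\begin{equation}\label{H}
\cH(X,W)=N\,\mathsf q(X^TWX/N)-\tfrac12\tr(\sJ X^TW^2X),\qquad \sJ=(t_1^{-1}-1)\sP .
\end{equation}
Here $\mathsf q$ is a quadratic polynomial with bounded coefficients. The function $\cH$ is concave in $W$, because \eqref{planted} only reduces variances. Let $\langle\cdot\rangle$ denote the Gibbs average with weights $e^{\cH(X,B)}$, where $B=\mathcal B(Z)$. Put
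\[
V=(X,BX),\qquad A=\langle VV^T\rangle/N .
\]

We expose $Z$ in stages. Fix $\eta>0$, and put $U_0=U$ and $\Pi_{-1}=0$. Given a coloring $U_j$ with $D_j$ colors, let $\Pi_j=U_jU_j^T/N$; an empty class gives a zero column. Define the $j$-th \emph{piece} of a matrix $W$ by
\[
W_{[j]}=\Pi_{j-1}^\perp W\Pi_{j-1}^\perp-\Pi_j^\perp W\Pi_j^\perp .
\]
For an $N\times D_j$ matrix $\Xi$, let $S=(U_j\Xi^T+\Xi U_j^T)/N$ and
\[
\cK_j(\Xi)=\Pi_{j-1}^\perp\bigl(S-(1-2^{-1/2})\Pi_jS\Pi_j\bigr)\Pi_{j-1}^\perp .
\]
Then $\|\cK_j(\Xi)\|_F\le2\|\Xi\|_F/\sqrt N$. For a fresh standard Gaussian matrix $\Xi_j$, the matrix $\cK_j(\Xi_j)$ has the law of a GOE piece.

Partition $\R^{D_j}$ into finitely many cells, so that resampling a standard Gaussian vector within its cell moves it by at most $2^{-j}\eta^2$ in mean square. The coloring $U_{j+1}$ refines $U_j$ according to the cells containing the rows of $\Xi_j$. For each $k$, with an independent Brownian motion $(Z_\tau)$, the matrix
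\begin{equation}\label{expose}
Z=\sum_{j\le k}\cK_j(\Xi_j)+\Pi_k^\perp Z_1\Pi_k^\perp
\end{equation}
has law $\gamma$. Put $A_\tau=\E[A\,|\,U_{k+1},Z_\tau]$.

The next lemma says that, outside the explored directions, a Gibbs sample cannot be predicted from a noisy version of the matrix. It is proved in Appendix C.

\begin{lemma}\label{lem:chaos}
For every $\tau<1$, we have $\lim\E\|\Pi_k^\perp A_\tau\Pi_k^\perp\|_F^2\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pro:dom}]
Expose $G$ in the same way, correcting each piece as it appears. At stage $j$, reveal $G_{[j]}$. Conditionally on $\omega$ and the past, couple it with a GOE piece by Talagrand's inequality. Using fresh randomness, write that piece as $\cK_j(\Xi_j)$, with $\Xi_j$ standard Gaussian and independent of $\omega$ and the past. Use $\Xi_j$ to define $U_{j+1}$. Finally, put
\[
G^\circ=\sum_{j\le k}\cK_j(\Xi_j)+\Pi_k^\perp G\Pi_k^\perp .
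\]
The pieces are orthogonal. So the chain rule for entropy and Lemma~\ref{lem:g}(b) give $\lim\E\|G^\circ-G\|_F^2\le4g(G|\omega)$. The sum over $j$ has the law of $Z-\Pi_k^\perp Z\Pi_k^\perp$, so $\lim\E\|G^\circ\|^4$ is bounded uniformly in $k$ and $\eta$.

The chain rule also bounds the conditional relative entropy of $\Pi_k^\perp G\Pi_k^\perp$ given the transcript. Hence
\[
\Pi_k^\perp G\Pi_k^\perp=\Pi_k^\perp\Bigl(Z_1+\int_0^1u_\tau d\tau\Bigr)\Pi_k^\perp,\qquad\lim\E\int_0^1\|u_\tau\|_F^2d\tau\le4\cE(G|\omega),
\]
with $(Z_\tau)$ independent of $\omega$ and the transcript. Resample the rows of each $\Xi_j$ within their cells, to get $\Xi_j'$. Define $Z$ by \eqref{expose} using $\Xi_j'$, and put $B=\mathcal B(Z)$ and $Y=\mathcal B(G^\circ)$.

Because of the resampling, the conditional mean of $A$ given $\omega$, the transcript and the past of time $\tau$ is $A_\tau$. Therefore
\[
\E\bigl\langle\|u_\tau\Pi_k^\perp X\|_F\bigr\rangle\le\sqrt N\,\E\Bigl[\|u_\tau\|_F\,\|\Pi_k^\perp A_\tau\Pi_k^\perp\|^{1/2}\Bigr].
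\]
Let $\Delta=\langle\|(Y-B)X\|_F\rangle/\sqrt N$. We obtain
\[
\lim\E\Delta\le C\eta+C\Bigl(\lim\int_0^1\E\|\Pi_k^\perp A_\tau\Pi_k^\perp\|\,d\tau\Bigr)^{1/2}.
\]
The integrand is bounded and nondecreasing in $\tau$. By Lemma~\ref{lem:chaos}, the right side is as small as we wish if $\eta$ is small and then $k$ is large.

Finally, Jensen's inequality and \eqref{H} give
\[
\log\cL(Y)-\log\cL(B)\ge\langle\cH(X,Y)-\cH(X,B)\rangle\ge-CN(1+\|Y\|+\|B\|)\Delta .
\]
Since $\Delta\le C(\|Y\|+\|B\|)$, the mean of the right side is at least $-CN\sqrt{\E\Delta}$.
\end{proof}

\subsection{Step 3: From a move to a planted model}

Write $\Gamma(G;x)$ for the value of a position after its next vector has been set to $x$.

\begin{proposition}\label{pro:forth}
Assume Theorem~\ref{thm:transfer} for $r-1$ moves. Let $\Gamma$ have $r$ moves left, let $(\omega,G)$ be a system, and let $x\in[-1,1]^N$ be any function of $(\omega,G)$. For $t\in(0,1)$ and $\delta>0$ there is a random planted model $\pi$, with values in a finite list independent of $N$, such that
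\[
\lim\E K_t(\pi)\le g(G|\omega)+\delta,\qquad\lim\E|\Gamma(G;x)-v(\Gamma_\pi)|\le\delta .
\]
\end{proposition}

\begin{proof}
We choose a small $\theta$, and then a small $\eps$. Round $x$ to a vector $y$ with entries in a finite grid of mesh $\theta$. This vector has entropy $O(N)$, so $g(G|\omega,y)\le\cE(G|\omega,y)<\infty$.

\emph{Removing the visible entropy.} Choose $d$ and densities in $\cM_d$ that attain $g(G|\omega,y)$ up to $\eps$. Lemma~\ref{lem:g}(e) gives
\[
G=B+P^\perp G'P^\perp,\qquad g(G'|\omega')\le\eps,\qquad\omega'=(\omega,y,P,B).
\]
The matrix $G'-P^\perp G'P^\perp$ is a fresh GOE piece, so $(\omega',G')$ is a system.

\emph{Spreading large entries.} Let the columns of $E$ span the range of $P$, with $E^TE=NI$. Let $J$ index the $\lfloor\theta N\rfloor$ longest rows of $(E,BE)=(E,GE)$. Take $O$ as in Lemma~\ref{lem:g}(d), and add it to $\omega'$. Put $\tilde G=OGO^T$ and $\tilde G'=OG'O^T$. The mean fourth power of the row lengths of $O(E,BE)$ is now $O(d^2/\theta)$.

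For $z$ in the cube, $\|(O^T-I)z\|\le2\sqrt{\theta N}$. Also, block matrices map the cube into a fixed multiple of itself. It follows that
\begin{equation}\label{spread}
|\Gamma(G;x)-\Gamma(\tilde G;y)|\le C_\Gamma\sqrt\theta\,(1+\|G\|).
\end{equation}

\emph{Rounding.} Color each site $i$ by its old color, by $y_i$, and by its row of $O(E,BE)$ rounded to a fine finite grid. Recolor a small fraction of the sites so that the class sizes come from a finite list with positive proportions. Call the result $X$. This changes $y$ on those sites and preserves \eqref{spread}.

By the fourth-moment bound, the columns of $O(E,BE)$ are as close as we wish, in mean square, to functions of the color. These columns determine $OPO^T$ and $OBO^T$. So, with probability close to one, these two matrices are close in Frobenius norm to a block projection and a block matrix from finite lists. Otherwise take $\sM=\sP=0$. Using the fourth moments of $\|G\|$ and $\|G'\|$, we get an $\omega'$-measurable model $\pi$ with
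\begin{equation}\label{round}
\lim\E\|\tilde G-\cW_0(X,\tilde G')\|_F^2\le\eps .
\end{equation}

\emph{The value.} Condition on each value of $\pi$ whose probability has a positive limit. The visible entropies of the conditioned systems $(\omega',\tilde G')$ have mean at most $\eps$. By the hypothesis and concavity,
\[
\lim\E|\Gamma_\pi(\tilde G')-v(\Gamma_\pi)|\le C_{r-1}\eps^{2^{-r}}.
\]
Together with \eqref{spread} and \eqref{round}, this proves the second inequality.

\emph{The detectability.} Apply Proposition~\ref{pro:dom} to each conditioned system, with $\cL=\cL_{\pi,t}$, with $X$ in place of $U$, and with $M,P$ taken from $\pi$. Then $\E\log\cL(\mathcal B(Z))=\KL(\gamma_{\pi,t}\|\gamma)$. We obtain $Y=\sqrt{1-t}\,\cW_0(X,G^\circ)+\sqrt t\,Z'$ with
\[
\lim\E\|\cW_0(X,G^\circ)-\tilde G\|_F^2\le10\eps .
\]
Test $Y$ against the average of the constant $1$ and the finitely many densities $\cL_{\pi,t}$. This gives $g(Y|\omega)\ge\lim\E K_t(\pi)-\eps$. On the other hand, Lemma~\ref{lem:g}(c),(d) give
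\[
g(Y|\omega)\le g(G|\omega)+\theta\log(e/\theta)+3\eps/t .\qedhere
\]
\end{proof}

\subsection{Step 4: From a planted model to a move}

We prove Theorem~\ref{thm:transfer} and \eqref{recursion} by induction on $r$. Write $g=g(G|\omega)$.

If $r=0$, then $\Gamma(G)$ depends only on $GU$. Lemma~\ref{lem:g}(b), Talagrand's inequality and \eqref{conc} give the bound $2\sqrt g$.

Let $r\ge1$. Replacing $F$ by $-F$ if necessary, assume that the next move is a maximum. Constants $C$ in this step are absolute.

\emph{Upper bound.} Let $t\le\frac12$. By Talagrand's inequality, $\cW_t(X,Z)$ can be coupled with a GOE matrix at mean distance at most $2\sqrt{K_t(\pi)}+o(1)$. By Jensen's inequality, $\lim\|\sM\|\le C(1+\sqrt{K_t(\pi)})$. Also
\begin{equation}\label{noise}
\|\cW_t(X,G)-\cW_0(X,G)\|\le t\|\sM\|+2\sqrt t\,\|G\| .
\end{equation}
Since $\Gamma_\pi(G)\le\Gamma(\cW_0(X,G))$, we get
\begin{equation}\label{easy}
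v(\Gamma_\pi)\le v(\Gamma)+C\bigl(\sqrt{K_t(\pi)}+\sqrt t\bigr).
\end{equation}
Apply Proposition~\ref{pro:forth} to an optimal move $x$, use \eqref{easy}, and let $t,\delta\to0$. This gives
\begin{equation}\label{upper}
\lim\E(\Gamma(G)-v(\Gamma))_+\le C\sqrt g .
\end{equation}
For $G=Z$ we have $g=0$. In that case Proposition~\ref{pro:forth} and Markov's inequality give, for each $t$, a model with
\begin{equation}\label{quiet}
K_t(\pi)\le t,\qquad v(\Gamma_\pi)\ge v(\Gamma)-t .
\end{equation}
Relations \eqref{easy} and \eqref{quiet} prove \eqref{recursion}.

\emph{Lower bound.} Since $|\Gamma|\le1$, we may assume $g<\frac14$. Let $g<\eps\le\frac14$, and take $\pi$ from \eqref{quiet} with $t=\eps$. Put $\cL=T_{\sqrt\eps}\cL_{\pi,\eps}=\cL_{\pi,t_1}$, so that $t_1\le2\sqrt\eps$. Couple $\gamma_{\pi,\eps}$ with $\gamma$ by Talagrand's inequality, and add noise of level $\sqrt\eps$ to both. Joint convexity of relative entropy gives
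\[
-\lim\tfrac1N\E\log\cL(Z)=\lim\tfrac1N\KL(\gamma\|\gamma_{\pi,t_1})\le\sqrt\eps .
\]
Apply Proposition~\ref{pro:dom} with $M=P=0$ and $t=\delta=\sqrt\eps$. By Lemma~\ref{lem:g}(a),(c), the matrix $Y=\mathcal B(G^\circ)$ forms a system with
\[
\lim\E\|Y-G\|\le C\eps^{1/4},\qquad g(Y|\omega)\le2\sqrt\eps,\qquad\lim\tfrac1N\E\log\cL(Y)\ge-2\sqrt\eps .
\]
The player now samples $X$ from the posterior of the planted model given $Y$, and plays $y$. By Lemma~\ref{lem:g}(e),
\[
Y=\cW_{t_1}(X,G'),\qquad g(G'|\omega,X)\le4\sqrt\eps .
\]
The map \eqref{planted} has a bounded inverse, so $G'$ again forms a system. By \eqref{noise}, Lemma~\ref{lem:g}(a) and the induction hypothesis,
\[
\lim\E\Gamma(G)\ge\lim\E\Gamma_\pi(G')-C\eps^{1/4}\ge v(\Gamma)-C\eps^{1/4}-C_{r-1}(4\sqrt\eps)^{2^{-r}} .
\]
Let $\eps\downarrow g$, and combine this with \eqref{upper} using $|a|=2a_+-a$. The induction is complete.

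\subsection{Step 5: Convergence and large deviations}

For $r=0$, the law of large numbers shows that $v(\Gamma)$ does not depend on the ultrafilter. By Proposition~\ref{pro:K} and \eqref{recursion}, the same is true for every $r$. So $\E\Gamma(Z)$ converges, and \eqref{conc} gives almost sure convergence.

For the large deviations, add a dummy first move. Let $\varphi$ be Lipschitz on $[-1,1]$, and put
\[
a_t=\sup_\pi\bigl[\varphi(v(\Gamma_\pi))-K_t(\pi)\bigr].
\]
The Gibbs variational principle states that
\[
\tfrac1N\log\E e^{N\varphi(\Gamma(Z))}=\max_\nu\bigl[\E_\nu\varphi(\Gamma)-\tfrac1N\KL(\nu\|\gamma)\bigr].
\]
The maximizer has density at most $e^{CN}$, so it defines a system. By Proposition~\ref{pro:forth} and $g\le\cE$, the limit of the left side is at most $a_t$. Taking $\nu=\gamma_{\pi,t}$ and using \eqref{noise}, we see that it is at least $a_t-C_\varphi\sqrt t$. Hence the limit does not depend on the ultrafilter. By Bryc's theorem \cite[Theorem 4.4.2]{DZ}, the existence of these limits for a bounded sequence of random variables implies the large deviation principle. \qed

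\section{Proof of Proposition~\ref{pro:K}}

\subsection{Outline of the proof}

We regard $X$ as a signal to be inferred from the matrix. Limits in this section are ordinary limits.
\begin{itemize}
\item \textbf{Step 1:} Pass to independent colors, add Gaussian side information, and show that overlaps concentrate.
\item \textbf{Step 2:} Compute the effect of adding one site, which yields a fixed-point equation.
\item \textbf{Step 3:} Show that this equation generically has finitely many solutions.
\item \textbf{Step 4:} Show that the relative entropy cannot drift away from its upper limit.
\end{itemize}

\subsection{Step 1: Side information and overlaps}

Replace the parameters by their limits, and write $\sM$ for $\sqrt{1-t}\,\sM$. Put $\sK=(1-t)\sP$ and $\sJ=\sK(I-\sK)^{-1}$. Let $p_a$ be the proportions of the colors.

Let $X$ have independent rows, equal to $e_a/\sqrt{p_a}$ with probability $p_a$, conditioned on $\|X^TX/N-I\|\le N^{-1/3}$. For real $n\in[N,N+1]$ and a $D\times D$ matrix $h\succeq0$, put
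\[
\cC=I-\tfrac1nX\sK X^T,\quad\tilde W=\sqrt{N/n}\;\cC^{1/2}Z\cC^{1/2},\quad W=\tfrac1nX\sM X^T+\tilde W,\quad y=Xh+\Xi h^{1/2},
\]
where $\Xi$ is standard Gaussian. The observer sees $W$, $y$ and the coarse colors $\kappa$. Let $\Phi$ be the log-likelihood ratio of $(W,y)$ given $\kappa$, against the noise $(\sqrt{N/n}\,Z,\Xi h^{1/2})$. Put
\[
\mathcal I(N,n,h)=\E\Phi,\qquad f_N(h)=\mathcal I(N,N,h)/N .
\]
The log-likelihood ratio of $W$ given $X$ is
\[
\cH=\tfrac n4\|W\|_F^2-\tfrac n4\|\cC^{-1/2}\tilde W\cC^{-1/2}\|_F^2-\tfrac{N+1}2\log\det\cC .
\]
It is $N$ times a smooth function of the normalized Gram matrix of $(X,WX)$. The quantities $\|W\|$ and $\|y\|_F/\sqrt N$ are bounded outside an event of exponentially small probability, which contributes $o(1)$ to all expectations below.

It follows that $\Phi$ changes by $o(N)$ under each of these operations: changing $W$ by $o(1)$ in operator norm, changing $y$ by $o(\sqrt N)$, changing $n$ within $[N,N+1]$, and changing $o(N)$ entries of $\kappa$. For the last one, match admissible configurations by altering $o(N)$ rows; weights and multiplicities then change by factors $e^{o(N)}$.

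This continuity has two consequences. First, the present model with $n=N$ and the model \eqref{planted} can be coupled so that the matrices differ by $o(1)$. To do so, couple the coarse colorings, then the hidden ones, and note that $\|PZP\|\to0$. Evaluating either log-likelihood ratio on the other model and using Gibbs' inequality gives
\begin{equation}\label{equiv}
\tfrac1N\KL(\gamma_{\pi,t}\|\gamma)=f_N(0)+o(1).
\end{equation}
Second, $\E|\Phi-\E\Phi|=o(N)$. Indeed, the variance given $X$ is $O(N)$ by the Poincar\'e inequality, and any two admissible $X$ agree up to a permutation and $o(N)$ rows.

Let $\langle\cdot\rangle$ denote the posterior mean. Put
\[
\zeta=WX-X\sM,\qquad V=(X,\zeta),\qquad\Sigma=\begin{pmatrix}I&0\\0&I-\sK\end{pmatrix}.
\]
For the true signal, $V^TV/N\to\Sigma$. By Bayes' rule the same holds for a posterior sample. Let $R_N(h)=\E\langle V\rangle^T\langle V\rangle/N$ at $n=N$, and let $Q_N(h)$ be its upper left block.

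We use the standard identities for Gaussian channels \cite{RPD}. The function $f_N$ is convex, $\nabla f_N=Q_N/2$, and
\[
N\tfrac d{d\delta}\tr Q_N(h+\delta I)=\E\|\Cov(X)\|_F^2,
\]
where $\Cov(X)$ is the $ND\times ND$ posterior covariance. They hold for every $n$.

From now on, draw $h$ from a fixed smooth density $\chi$ with compact support in $\{h\succ0\}$. Errors $o(1)$ are meant in $L^1$, including this average. We claim that two independent posterior samples satisfy, uniformly in $n$,
\begin{equation}\label{overlap}
(V^1)^TV^2/N=R_N(h)+o(1).
\end{equation}
Integration by parts against $\chi$ gives $\E\|\Cov(X)\|_F^2=O(N)$. Since $V$ is a bounded linear function of $X$, the left side of \eqref{overlap} equals $\langle V\rangle^T\langle V\rangle/N+o(1)$.

Next fix $\alpha\in\R^{2D}$, and observe in addition the process $\tau V\alpha+\beta_\tau$ for $\tau\le\delta$, where $\beta$ is a standard Brownian motion. By It\^o's formula, the new log-likelihood ratio satisfies
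\[
\Phi_\delta-\Phi=\tfrac12\int_0^\delta\|\langle V\alpha\rangle_\tau\|^2d\tau+O(\sqrt N)\quad\text{in }L^2 .
\]
The new observation is less informative than raising $h$ by $C\delta I$. Hence $\E\|\langle X\rangle_\tau-\langle X\rangle\|_F^2=O(\delta N)$ after averaging over $\chi$, and
\[
\|\langle V\alpha\rangle\|^2/N=2(\Phi_\delta-\Phi)/(\delta N)+O(\sqrt\delta)+o(1).
\]
The continuity and concentration arguments above apply to $\Phi_\delta$ as well. Letting $N\to\infty$ and then $\delta\to0$ proves \eqref{overlap}.

\subsection{Step 2: Adding one site}

Put
\[
\sB=\begin{pmatrix}\sM&-\sJ\\-\sJ&0\end{pmatrix},\qquad\sa=\begin{pmatrix}\sM\\-\sJ\end{pmatrix}.
\]
We first raise $n$ from $N$ to $N+1$. Since $\cC^{-1}-I=X(\sJ+o(1))X^T/n$, direct differentiation gives
\[
n^{-1/2}\partial_n(\sqrt n\,W)=-\tfrac1{2n^2}V(\sB+o(1))V^T,\qquad
\nabla_W\cH=\tfrac n2(W-\cC^{-1}\tilde W\cC^{-1})=\tfrac12V(\sB+o(1))V^T .
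\]
The noise law of $\sqrt n\,W$ does not depend on $n$. So $\partial_n\mathcal I$ is the mean inner product of the first matrix, taken at the true signal, with the second, taken at a posterior sample. By \eqref{overlap},
\begin{equation}\label{dn}
\partial_n\mathcal I=-\tfrac14\tr(\sB R_N\sB R_N)+o(1).
\end{equation}

Now fix $n=N+1$ and add a site with row $x_0$. We may take $x_0$ independent of $X$. This changes the prior by $e^{-cN^{1/3}}$ in total variation, and hence changes $\mathcal I$ and $R$ by $o(1)$.

The entries of $\tilde W$ have covariances $(\cC_{ik}\cC_{jl}+\cC_{il}\cC_{jk})/n$. So the old sites follow the model with parameters $(N,n)$. Let $w\in\R^N$ be the new column of $W$, multiplied by $\sqrt n$. Given $(X,x_0,W)$, it is Gaussian with mean and covariance
\[
n^{-1/2}(X\sM-\tilde W\cC^{-1}X\sK)x_0=n^{-1/2}V(\sa+o(1))x_0,\qquad(1+O(1/n))\,\cC .
\]
The likelihood ratio of the new diagonal entry tends to one. Put
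\[
u=(u',u'')=V^Tw/\sqrt n,\qquad\zeta_0=u'-\sM x_0,\qquad V_0=(x_0,\zeta_0).
\]
Up to $o(1)$, $V_0$ is the new row of $V$. Under the noise law, the likelihood ratio of the new data is bounded in $L^4$, and it is asymptotic to
\[
\ell=\det(I-\sK)^{-1/2}\exp\Bigl(u^T\sa x_0-\tfrac12x_0^T\sa^T\Sigma\sa x_0-\tfrac12\zeta_0^T\sJ\zeta_0+y_0^Tx_0-\tfrac12x_0^Thx_0\Bigr).
\]

This leads to a one-site experiment, defined for $0\preceq R\preceq\Sigma$. Under the reference measure, $x_0$, $\hat u\sim N(0,R)$, $u-\hat u\sim N(0,\Sigma-R)$ and $y_0\sim N(0,h)$ are independent. Tilt this measure by $\ell$, and observe $\hat u$, $y_0$ and the coarse color of $x_0$. Let $\psi(R,h)$ be the relative entropy of the observation with respect to its reference law. Let $\hat V_0$ be the posterior mean of $V_0$, and put
\[
\mathcal T(R,h)=\E\hat V_0\hat V_0^T,\qquad\Psi(R,h)=\psi(R,h)-\tfrac14\tr(\sB R\sB R).
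\]
Both functions are continuous. We evaluate them at $R_N$ after changing it by $o(1)$ so that it lies in their domain.

In the large system, let $\hat u=\langle V\rangle^Tw/\sqrt n$, and let $u^1,u^2$ correspond to two posterior samples. Under the noise law for $w$, the triple $(\hat u,u^1,u^2)$ is Gaussian given the old data and the samples. By \eqref{overlap}, its covariance is asymptotically that of $\hat u$ and two conditionally independent copies of $u$ in the one-site experiment. Expanding squares shows that $\langle\ell\rangle$ and $\langle V_0\ell\rangle$, averaged also over $x_0$ given its coarse color, approach their one-site versions in $L^2$.

The increment of $\mathcal I$ is the noise mean of $\langle\ell\rangle\log\langle\ell\rangle$. By exchangeability, $R_{N+1}$ is the noise mean of $\langle V_0\ell\rangle\langle V_0\ell\rangle^T/\langle\ell\rangle$, up to $o(1)$. Both expressions are uniformly integrable. Hence the increment is $\psi(R_N,h)+o(1)$, and $R_{N+1}=\mathcal T(R_N,h)+o(1)$.

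Moreover, the new joint law of the data and two posterior samples has density $\ell^1\ell^2/\langle\ell\rangle$ with respect to the old one with noise adjoined. This density is uniformly integrable, so \eqref{overlap} gives $R_{N+1}=R_N+o(1)$. Combining these facts with \eqref{dn}, we obtain
\begin{equation}\label{cavity}
R_N=\mathcal T(R_N,h)+o(1),\qquad(N+1)f_{N+1}(h)-Nf_N(h)=\Psi(R_N,h)+o(1).
\end{equation}

\subsection{Step 3: Finitely many fixed points}

Suppose that $R=\mathcal T(R,h)$, and write $R=\left(\begin{smallmatrix}Q&S\\S^T&T\end{smallmatrix}\right)$. We first show that $Q$ determines $R$.

In the tilted experiment, $\zeta_0\sim N(0,I-\sK)$ is independent of $x_0$. Given $x_0$, the pair $(\hat u,\zeta_0)$ is Gaussian with cross-covariance $\binom Q{S^T}(I-\sK)$. Since $\nabla_u\log\ell=\sB V_0$, we have
\[
\E\,\partial_{\hat u}\hat V_0=\begin{pmatrix}0&0\\I&0\end{pmatrix}+(\Sigma-R)\sB .
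\]
Gaussian integration by parts in $\E\hat V_0\zeta_0^T=\binom ST$ now gives, with $E=I-Q$,
\[
S+S\sJ E+E\sJ S^T=E\sM Q,\qquad T(I+\sJ E)=(I-\sK)Q-S^T\sM Q+S^T\sJ S^T .
\]
A solution of the homogeneous version of the first equation is symmetric. It therefore solves $(\frac12I+E\sJ)S+S(\frac12I+\sJ E)=0$. The spectra of $E\sJ$ and $\sJ E$ are nonnegative, so this forces $S=0$; for the same reason $I+\sJ E$ is invertible. Thus $R$ is a rational function of $Q$ with no poles on $0\preceq Q\preceq I$.

Let $\tilde\sK=\operatorname{diag}(\sK,0)$. Given $x_0$, we have $\hat u\sim N(R\sa x_0,R-R\tilde\sK R)$. This is a Gaussian observation of $x_0$ with signal-to-noise matrix
\[
\Lambda(Q)=\sa^TR(I-\tilde\sK R)^{-1}\sa .
\]
Away from fixed points we take the symmetric part of this expression. It is smooth in $Q$, because $\det(I-\tilde\sK R)=\det(I-\sK Q)>0$.

Let $\mathcal Q(h')$ be the second moment of the posterior mean of $x_0$, given its coarse color and a Gaussian observation of strength $h'$. This is a smooth function of $h'\succ0$. At a fixed point,
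\[
Q=\mathcal Q(h'),\qquad h=h'-\Lambda(\mathcal Q(h')),\qquad h\preceq h'\preceq h+CI .
\]
By Sard's theorem, almost every $h\succ0$ is a regular value of the map in the middle equation. For such $h$ there are finitely many fixed points.

\subsection{Step 4: Convergence}

The functions $f_N$ are convex and uniformly Lipschitz, and so is $\bar f=\limsup f_N$. Take $h_0\succ0$ at which $\bar f$ is differentiable and there are finitely many fixed points. Put $b=\bar f(h_0)$ and $Q_*=2\nabla\bar f(h_0)$. Choose $\rho>0$ so that at most one fixed point at $h_0$ has $\|Q-Q_*\|\le\rho$. Let $\Psi_*$ be the value of $\Psi$ there, or zero if there is no such point.

By convexity and differentiability, there is $\delta>0$ with the following property. For large $N$, if $f_N(h_0)\ge b-2\delta$ and $\|h-h_0\|\le\delta$, then $\|Q_N(h)-Q_*\|\le\rho$.

Let $\eps<\delta/10$ and $F_N=\int f_N\chi$. Choose the support of $\chi$ so close to $h_0$ that $|F_N-f_N(h_0)|\le\eps$. By compactness, we may also require that for $h$ in this support, every fixed point with $\|Q-Q_*\|\le\rho$ has $|\Psi-\Psi_*|\le\eps$. Then \eqref{cavity} gives $F_{N+1}-F_N=O(1/N)$ and, for large $N$,
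\[
F_N\ge b-\delta\quad\Longrightarrow\quad\bigl|(N+1)(F_{N+1}-F_N)-(\Psi_*-F_N)\bigr|\le2\eps .
\]

If $\Psi_*<b-5\eps$, then $F_N$ decreases by at least $\eps/(N+1)$ whenever it exceeds $b-2\eps$. This contradicts $\limsup F_N\ge b-\eps$. So $\Psi_*\ge b-5\eps$, and $F_N$ does not decrease while it lies in $[b-\delta,b-7\eps]$. Its steps tend to zero, so $\liminf F_N\ge b-7\eps$.

Since $\eps$ was arbitrary, $f_N(h_0)\to b$. Such points $h_0$ are dense, so $f_N(0)$ converges too. By \eqref{equiv}, Proposition~\ref{pro:K} follows. \qed

\section{Appendix}

All exceptional events in Appendices A and B have exponentially small probability.

\subsection*{A: Proof of Theorem~\ref{thm:AE}}

By uniform approximation, we may assume that $F$ is Lipschitz.

First let $L\ge3$. In this case we allow the variances and the bounded Lipschitz activation to depend on the layer. Split the sites of a GOE matrix $Z$ into classes $I_0,\dots,I_L$ of sizes $N,n_1,\dots,n_L$, and put $I_{L+1}=I_1$. Up to convergent deterministic factors, the blocks $Z_{I_{k+1}I_k}$ are the weights and the vectors $Z_{I_{k+1}I_0}{\bf1}$ are the biases. They are independent because $L\ge3$.

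After $s_1,\dots,s_m$, add maximizing variables for the indicator of $I_0$, for the restrictions of the $s_a$ to $I_1$, and for the output of each layer along each trajectory. From the payoff, subtract $\Lambda$ times the normalized errors in their defining equations. These equations include vanishing outside the appropriate class. If $\|Z\|\le3$ and the constant $\Lambda$ is large, the innermost maximum is attained at the true trajectories. Theorem~\ref{thm:main} now applies.

For $L\le2$ we insert a wide layer, twice if necessary. Let $n=n_L$ and $M=\lfloor N/\eps^2\rfloor$. Let $B$ and $A$ be Gaussian matrices of sizes $M\times n$ and $N\times M$, with variances $1/n$ and $\sigma^2/M$. Then $AB=W^{(L)}(nB^TB/M)^{1/2}$, where $W^{(L)}$ has the required law. Hence $\|AB-W^{(L)}\|\le C\eps$.

For $x$ in the cube, clipping $Bx$ at level $R$ affects a set $S$ of at most $CM/R^2$ coordinates. For large $R$, a union bound gives $\|B_{S\cdot}\|\le C$ and $\|A_{\cdot S}\|\le C\eps$ for all such $S$. So replacing $W^{(L)}x$ by $A\operatorname{clip}_R(Bx)$ changes the AE uniformly by $O(\eps)$ in $\|\cdot\|_N$, and adds one layer. It remains to let $\eps\to0$. \qed

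\subsection*{B: Proof of Corollary~\ref{cor:relu}}

Denote the supremum by $\mathcal G_N$. We work on the event that all weights have norm at most a constant $C_0\ge1$. Put $\Lambda=C_0^L$ and
\[
\Gamma_{R,R'}=\max\Bigl\{\|x_L\|_N-\Lambda\sum_{k=1}^L\bigl\|\operatorname{clip}_{R'}\bigl(x_k-\lambda(W^{(k)}x_{k-1})\bigr)\bigr\|_N\Bigr\}.
\]
The maximum is over vectors with entries in $[-R,R]$ such that $x_0\in\Omega_\alpha$, $\|x_0\|_N\le1$ and $\|x_k\|_N\le\Lambda$. Place the $L+1$ layers on disjoint classes and impose the constraints by penalties. Theorem~\ref{thm:main} then shows that $\Gamma_{R,R'}$ converges to a constant $v_{R,R'}$. Its Lipschitz constant in the weights does not depend on $R$ or $R'$.

\emph{Lower bound for $\mathcal G_N$.} At a maximizer, the clipping is active on a set $J$ of at most $CN/R'^2$ neurons. Let $\mathcal G^J_N$ be the supremum for the network in which the rows of these neurons are set to zero. Then $\Gamma_{R,R'}\le\mathcal G_N^J+CR/R'$.

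For a fixed set $J$, the optimal input for $\mathcal G_N^J$ is independent of the deleted rows. Restoring them changes its output by $O(1/R')$ with high probability. There are at most $\exp(CN\log R'/R'^2)$ sets $J$. Gaussian concentration of each $\mathcal G_N^J$ and a union bound give
\[
v_{R,R'}\le\liminf\mathcal G_N+C(R+\sqrt{\log R'})/R' .
\]

\emph{Upper bound for $\mathcal G_N$.} Take an optimal input $z_0$ with $\|z_0\|_N=1$, and let $z_1,\dots,z_L$ be its preactivations. In each layer, choose disjoint sets $J^+,J^-$ of $\lfloor\theta N\rfloor$ sites. The set $J^\pm$ contains all sites with $\pm z_{k,i}>C/\sqrt\theta$, and otherwise only sites with $|z_{k,i}|\le C$. In the input layer, omit $J^-$ if $\alpha=0$.

Let $O_k$ act on $\R^{J^\pm}$ by the reflection that takes the restriction of $z_k$ to a constant vector of sign $\pm$. Then $O_kz_k$ has entries at most $R=C/\sqrt\theta$ in absolute value, and
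\[
\|\lambda(O_kz_k)-O_k\lambda(z_k)\|_N\le C\sqrt\theta .
\]
So for the weights $O_kW^{(k)}O_{k-1}^T$ we have $\Gamma_{R,R'}\ge\mathcal G_N-C\sqrt\theta$, for every $R'$.

Up to an error $\theta$ in operator norm, there are $e^{C\theta\log(1/\theta)N}$ choices of the $O_k$. Each fixed choice preserves the law of the weights. Concentration and a union bound give
\[
\limsup\mathcal G_N\le v_{R,R'}+C\sqrt{\theta\log(1/\theta)} .
\]

Letting $R'\to\infty$ and then $\theta\to0$ proves convergence. By homogeneity the limit is proportional to $\sigma^L$. It is positive, as one sees from a fixed input. \qed

\subsection*{C: Proof of Lemma~\ref{lem:chaos}}

Constants in this proof do not depend on $k$. By \eqref{H}, $\nabla_W\cH=V\mathsf DV^T$ with $V=(X,WX)$ and $\|\mathsf D\|\le C(1+\|W\|)$.

\emph{Moments.} Let $i\ne i'$ be fixed sites of the same $U$-color, and put $e=(e_i-e_{i'})/\sqrt2$. We claim that for every $p$,
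\begin{equation}\label{moments}
\E\langle\|V^Te\|^p\rangle\le C_p .
\end{equation}
Write $B=B_0+eb^T+be^T$, where $b=(I-ee^T)Be$. The law of $B$ is Gaussian and invariant under the exchange of $i$ and $i'$. So $b$ is centered and independent of $B_0$, and its covariance is at most $I/N$.

By concavity and \eqref{H},
\[
l-C(w^2+\|b\|^2)\le\cH(X,B)-\cH(X,B_0)\le l,\qquad w=\|X^Tb\|,
\]
where $l$ is the first-order term. Given $(X,B_0)$, it is centered Gaussian with standard deviation at most $C(1+\|B_0\|)^3$. Let $\langle\cdot\rangle_0$ be the Gibbs average at $B_0$. Jensen's inequality gives
\[
\log\langle e^w\rangle\le\log\langle e^{w+l}\rangle_0-\langle l\rangle_0+C\langle w^2\rangle_0+C\|b\|^2 .
\]
Integrating first over $b$, we see that the positive part of the right side has bounded moments. Since $\langle w^p\rangle\le C_p(1+\log\langle e^w\rangle)^p$ and $\|V^Te\|\le w+C(1+\|B\|)$, this proves \eqref{moments}.

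Now choose $i$ uniformly, and $i'$ uniformly in the class of $i$ under $U_{k+1}$. The bound \eqref{moments} still holds: compare both sites with a third one, chosen uniformly in their $U$-class. Let $f$ be a conditionally independent copy of $e$. Put
\[
\varphi=Ne^TA_\tau f,\qquad x_k(\tau)=\E\|\Pi_{k+1}^\perp A_\tau\Pi_{k+1}^\perp\|_F^2 .
\]
The conditional mean of $ee^T$ is $\Pi_{k+1}^\perp/N$, so $x_k(\tau)=\E\varphi^2$. By \eqref{moments}, the cases in which the four sites are not distinct contribute $o(1)$.

\emph{Symmetry.} Fix $U_{k+1}$, $e$ and $f$, and view $\varphi$ as a function of $Z_\tau$. Let $z=e^TZ_\tau f$. Let $b,b'$ now denote the projections of $Z_\tau e$ and $Z_\tau f$ onto $\{e,f\}^\perp$. These are independent Gaussian coordinates of variance $\tau/N$.

The construction commutes with permutations that preserve $U_{k+1}$. So $\varphi$ is odd under $(z,b)\mapsto(-z,-b)$ and under $(z,b')\mapsto(-z,-b')$. Each term of its Hermite expansion therefore involves either $z$, or both $b$ and $b'$. Hence
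\begin{equation}\label{poincare}
\E\varphi^2\le\frac\tau N\E(\partial_z\varphi)^2+\frac{\tau^2}{N^2}\E\|\nabla_b\nabla_{b'}\varphi\|_F^2+o(1).
\end{equation}
The first term is $O(1/N)$ by \eqref{moments}.

\emph{The mixed derivative.} The function $\varphi$ is a conditional mean of $\langle e^TVV^Tf\rangle$. A change $\beta$ of $b$ changes $B$ by $\sqrt{1-t}\,(e\beta^T\Pi_k^\perp+\Pi_k^\perp\beta e^T)$, and similarly for $b'$. So each first derivative of $\cH$, $V^Te$ or $V^Tf$ is a combination of columns of $\Pi_k^\perp V$. Also $\|\nabla_b\nabla_{b'}\cH\|_F\le C\sqrt N$, by \eqref{H}.

It follows that $N^{-1}\nabla_b\nabla_{b'}\varphi$ is, up to $o(1)$ in mean square, a compression of a bounded number of terms $\E'[\vartheta\,u\otimes u']$. Here $\E'$ is the mean given $(U_{k+1},Z_\tau)$, including the Gibbs average over three samples. The vectors $u,u'$ are columns of $\Pi_k^\perp V/\sqrt N$ for some of these samples. The scalar $\vartheta$ has bounded moments of all orders.

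Write the squared Frobenius norm using an independent copy, and apply the Cauchy--Schwarz inequality. For any $H\ge1$, this gives
\[
\|\E'[\vartheta{\bf1}_{|\vartheta|\le H}\,u\otimes u']\|_F^2\le H^2\|\E'uu^T\|_F\|\E'u'u'^T\|_F\le H^2\|\Pi_k^\perp A_\tau\Pi_k^\perp\|_F^2 .
\]
The part with $|\vartheta|>H$ has mean square at most $C_pH^{-p}$.

\emph{Conclusion.} Let $\iota_k=\E\bigl(\tr(\Pi_{k+1}-\Pi_k)A\bigr)^2$. The constructions \eqref{expose} for different $k$ are consistent in law, so $\sum_k\iota_k\le\E(\tr A)^2\le C$. Since $A_\tau\succeq0$,
\begin{equation}\label{blocks}
\E\|\Pi_k^\perp A_\tau\Pi_k^\perp\|_F^2\le2x_k(\tau)+2\iota_k .
\end{equation}
Thus \eqref{poincare} becomes
\[
x_k(\tau)\le C\tau^2H^2(x_k(\tau)+\iota_k)+C_pH^{-p}+o(1).
\]
Take $H=c/\tau$ with a small constant $c$. For small $\tau$ we get $x_k(\tau)\le\iota_k+C_p\tau^p+o(1)$.

By the Hermite expansion, $x_k$ is a power series in $\tau$ with nonnegative coefficients whose sum is at most $C$. Hence, for any $\tau<1$, any integer $m$ and small $\tau_0$,
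\[
x_k(\tau)\le\tau_0^{-m}x_k(\tau_0)+C\tau^m\le\tau_0^{-m}\iota_k+C_{m+1}\tau_0+C\tau^m+o(1).
\]
Take the limit in $N$, and then let $k\to\infty$, $\tau_0\to0$ and $m\to\infty$, in this order. Together with \eqref{blocks}, this proves the lemma. \qed

\end{document}
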